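# Consistency Implies Generic Validity of Credible Sets after Subanalytic Multi-Stage Adaptation in Non-Linear Models with Normal Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** A non-linear model with normal errors and a $p$-dimensional parameter in a box is observed in a bounded number of groups, whose doses and sizes are chosen from the earlier group means. The mean function and the design rule are globally subanalytic. This allows plug-in optimal designs, early stopping and dose dropping, with pilots of any size. We prove that, if the parameter can be estimated consistently at all, credible sets based on a subanalytic ordering have asymptotically exact frequentist coverage outside a closed set of dimension at most $p-1$. No smoothness, rate of convergence, stability of the design or asymptotic normality is assumed. In finite samples, the coverage error averaged over the parameter and the level is $O(\delta\log^2(1/\delta))$, where $\delta$ is the attainable precision. This is sharp up to logarithms. If the maximum likelihood estimator is consistent and the information diverges, Wilks' theorem also holds outside such a set for linear models, well-conditioned designs and Chebyshev models such as Emax. In general it does not: in a two-stage example it fails at every interior parameter value.

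## 1 Introduction

Good designs for a non-linear model depend on the unknown parameter, so experiments are often run in stages. The likelihood is then the same as if the realized design had been fixed in advance, but its sampling distribution is different. We ask when an analysis that ignores the adaptation is nevertheless correct.

For two-stage optimal designs with two large stages, the maximum likelihood estimator (MLE) is asymptotically normal [5]. With a pilot of fixed size its limit is a normal mixture. Lane and Flournoy [11] showed this for one parameter, and Flournoy, May and Tommasi [8], whose paper is our starting point, for several. Lin, Flournoy and Rosenberger [13] restored a standard normal limit by random norming in the one-parameter case. Results for general designs usually assume that the information stabilizes [3, 10, 16]. Such an assumption can fail, as it does in batched experiments with tied treatments [15, 21].

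Du, Nair and Janson [7] proved a Bernstein–von Mises theorem for adaptive linear models without stability, but they deduce frequentist validity only under stability. Their simulation of a two-batch experiment suggests that the failure is confined to a neighbourhood of the ties.

We show that this confinement is a general law. It holds for every design with boundedly many groups that is given by subanalytic formulas.

- If a consistent estimator exists, credible sets have asymptotically exact coverage outside a set of dimension less than $p$, also conditionally on interim decisions (Theorem 1). The likelihood may be multimodal or discontinuous.
- The integrated absolute coverage error is bounded, up to logarithms, by the final estimation error. The constant does not depend on the stage sizes (Theorem 2).
- If the MLE is consistent and the information diverges, Wilks' theorem holds outside a set of dimension less than $p$ for linear models, well-conditioned designs and Chebyshev models (Theorem 3). For well-conditioned designs so does the mixture limit of [8].
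- In other cases, likelihood ratio and Wald regions can be wrong at every interior parameter value, although Theorem 1 still applies (Proposition 1).

Several ideas come from earlier work. Woodroofe [19] used a prior and integration by parts to approximate coverage after smoothing over the parameter. Such averages allow errors of opposite sign to cancel, and our task is to exclude this. Sweeting [17] showed that locally uniform convergence in law of the information yields a normal pivot. Le Cam showed that local limit experiments, when they exist, are shift invariant almost everywhere; see [12]. Chernozhukov and Hong [2] validated posterior quantiles in a class of non-regular models with independent data. Here we derive the required uniformity from real algebraic and analytic geometry, and never need to identify a rate or a limit experiment.

Section 2 collects the geometric tools and Section 3 defines the experiment. Section 4 proves the three theorems. Section 5 treats the Emax model and gives the counterexamples, and Section 6 concludes.

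## 2 Background and Notation

The parameter space $\Theta\subset\mathbb R^p$ is a compact box with non-empty interior, and $d\theta$ is Lebesgue measure scaled so that $|\Theta|=1$. The letter $C$ denotes constants that may change from line to line.

We call a set or function **tame** if it is globally subanalytic. This means that it is described by a finite formula built from real constants, arithmetic, inequalities, analytic functions restricted to compact boxes, logical connectives and quantifiers over the reals. We call it **definable** if the unrestricted exponential function is also allowed. A family is tame, or definable, if it is so jointly with its index. Both classes are closed under composition, suprema, limits and differentiation.

We use three known facts. The first two are standard consequences of the o-minimality of $\mathbb R_{\mathrm{an},\exp}$ [6, 18].

**(F1)** A definable subset of $\mathbb R^k$ is a finite union of $C^1$ manifolds. It is Lebesgue null if and only if it has empty interior, if and only if it has dimension less than $k$. Its boundary is null. A definable function is $C^1$ outside a closed definable null set.

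**(F2)** The members of a definable family of sets have a bounded number of connected components. The members of a definable family of functions of one variable are piecewise monotone, with a bounded number of pieces.

**(F3)** The volume of the members of a tame family of bounded sets is a definable function of the index (Comte, Lion and Rolin [4]).

Write $\operatorname{Var}(b)$ for the total variation of a function $b$ on the interior of $\Theta$; see [1] for its calculus. Applying (F2) along coordinate lines gives, uniformly over any definable family,
$$\operatorname{Var}(b)\le C\sup|b|. \tag{1}$$

A set $\mathcal E\subset\Theta$ is **thin** if it is closed, definable, of dimension less than $p$, and contains the boundary of $\Theta$. Finite unions of thin sets are thin. When $p=1$, thin sets are finite.

Let $n\ge1$ be a real index and let $s\in\mathbb R^q$. We say that $f_n(\theta,s)$ **converges regularly** to $f$ if there is a thin set $\mathcal E$ such that, for every $\theta\notin\mathcal E$ and almost every $s$,
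$$f_n(\theta',s)\to f(\theta,s)\qquad\text{as } n\to\infty,\ \theta'\to\theta. \tag{2}$$

**Lemma 1.**

1. *A definable property that holds for almost every $(\theta,s)$ holds, for each $\theta$ outside a thin set, for almost every $s$.*
2. *Every definable family $f_n(\theta,s)$ converges regularly to a definable limit with values in $[-\infty,\infty]$.*
3. *Let $f_n$, definable or not, converge regularly to $f$ with thin set $\mathcal E$. Let $S$ be a random vector with a density, and let $|f_n(\theta,S)|$ be bounded by a fixed integrable variable. Suppose that $\int\chi(\theta)\,\mathrm Ef_n(\theta,S)\,d\theta\to0$ for all smooth $\chi$ supported in the interior of $\Theta$. Then $\mathrm Ef(\theta,S)=0$ for every $\theta\notin\mathcal E$.*

**Proof.** 1. The set of $\theta$ for which the property fails on a set of $s$ with non-empty interior is definable. It is null by Fubini's theorem. Take its closure, add the boundary of $\Theta$, and apply (F1).

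2. After composing with $t/\sqrt{1+t^2}$ we may assume that $f_n$ is bounded. The pointwise limit $f$ exists by (F2) and is definable. For integers $k,m\ge1$ let
$$B_{k,m}=\{(\theta,s): |f_n(\theta,s)-f(\theta,s)|\le1/k\ \text{ for all } n\ge m\}.$$
These sets are definable, and for each $k$ they cover the domain. Remove all their boundaries and the discontinuities of $f$. By (F1) this removes a null set. Each remaining point lies, for every $k$, in the interior of some $B_{k,m}$, so (2) holds there. Since (2) is a definable property, part 1 applies.

3. Put $H_n(\theta)=\mathrm Ef_n(\theta,S)$ and $H(\theta)=\mathrm Ef(\theta,S)$. By dominated convergence, $H_n(\theta')\to H(\theta)$ as $n\to\infty$ and $\theta'\to\theta\notin\mathcal E$. Hence $H$ is continuous on the open set $\Theta\setminus\mathcal E$. Also $\int\chi H\,d\theta=0$ for all $\chi$, so $H$ vanishes on that set. ∎

## 3 Multi-stage adaptive design and corresponding model

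An observation at dose $x\in\mathcal X$ is normal with mean $\eta(x,\theta)$ and known variance $\sigma^2$. The experiment has a fixed number $d$ of groups, and a stage may consist of several groups. Group $i$ has dose and size
$$x_i=x_i(\lambda,y_1,\dots,y_{i-1})\in\mathcal X,\qquad N_i=N_i(\lambda,y_1,\dots,y_{i-1})\in[0,\infty).$$
The finite-dimensional vector $\lambda$ collects the constants of the protocol, such as sample sizes, thresholds and a guessed parameter value. The group mean is
$$y_i=\eta(x_i,\theta)+\sigma z_i/\sqrt{N_i},\qquad z=(z_1,\dots,z_d)\sim\mathcal N(0,I_d). \tag{3}$$
If $N_i=0$ we set $y_i=z_i$, so empty groups can supply external randomization. As in approximate design theory, sizes are real numbers. Rounding is treated in the Remark after Theorem 1.

**A1.** The functions $\eta$, $x_i$ and $N_i$ are tame.

This covers analytic mean functions on compact boxes, as well as rational, broken-line and step functions. It covers D-, A-, E- and c-optimal designs evaluated at an interim MLE, with ties broken lexicographically. It also covers stopping or dropping doses when a tame statistic crosses a threshold. Under A1, the solution $y=Y(\lambda,\theta,z)$ of (3) is tame.

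In asymptotic statements $\lambda=\lambda(n)$ is always a definable function of $n\to\infty$. A pilot may thus have constant size, or size $\log n$, $n^\gamma$ or $n/2$. We usually suppress $n$ and $\lambda$.

We write $P_\theta$ and $\mathrm E_\theta$ for the law and expectation at $\theta$. We write $\mathbb P$ and $\mathbb E$ when $\theta$ is uniform on $\Theta$ and independent of $z$.

### 3.1 Likelihood and credible sets

Let $r_i(\theta,y)=\sqrt{N_i}\,[y_i-\eta(x_i,\theta)]/\sigma$, with $r_i=y_i$ for an empty group, and let $Q(\theta,y)=|r(\theta,y)|^2$. The density of $y$ is $e^{-Q(\theta,y)/2}$ times a factor free of $\theta$. At the true parameter, $r=z$.

Fix a continuous positive prior density $\pi$ on $\Theta$. The posterior $\Pi^\pi_y$ has density proportional to $\pi e^{-Q/2}$, and it can be computed without knowing the design rule. We write $\Pi_y$ when $\pi\equiv1$.

Let $T(\theta,y)$ be a real function, tame jointly with $\lambda$, and let $V$ be an independent uniform variable on $[0,1]$. Define
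$$U(\theta,y)=\Pi^\pi_y\{\theta':T(\theta',y)<T(\theta,y)\}+V\,\Pi^\pi_y\{\theta':T(\theta',y)=T(\theta,y)\}.$$
The variable $V$ only breaks ties. The set $\{\theta:U(\theta,y)\le\alpha\}$ is the credible set of level $\alpha$ ordered by $T$. The choice $T=Q$ gives likelihood regions of posterior mass $\alpha$. The choice $T=\psi(\theta)$ gives credible bounds for a tame quantity $\psi$, and equal-tailed intervals are obtained from two levels.

If $\pi\equiv1$, then under $\mathbb P$ the variable $U(\theta,y)$ is exactly uniform given $y$.

## 4 Asymptotic Properties

Our only statistical assumption for credible sets is the following.

**A2.** There are estimators $\tilde\theta_n$ with values in $\Theta$ such that $\tilde\theta_n\to\theta$ in $P_\theta$-probability for almost every $\theta$.

**Theorem 1.** *Assume A1 and A2. Let $T$ be tame, and let $A=A(\lambda,y)$ be a bounded tame vector statistic. There is a thin set $\mathcal E$ such that, whenever $\theta_n\to\theta\notin\mathcal E$,*
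$$\big(U(\theta_n,y),A\big)\xrightarrow{\ \mathcal D\ }(U_\infty,A_\infty)\qquad\text{under }P_{\theta_n},$$
*where $U_\infty$ is uniform on $[0,1]$ and independent of $A_\infty$.*

In particular, the coverage of the credible set of level $\alpha$ tends to $\alpha$, uniformly on compact subsets of $\Theta\setminus\mathcal E$. Taking an indicator for $A$, the limit is the same conditionally on a tame event of non-vanishing probability, such as the selection of a given dose. The set $\mathcal E$ may depend on $T$ and $A$.

**Proof.** *Step 1: posterior probabilities in terms of volumes.* Let $D=D(\lambda,\theta,y,\varepsilon)$ be a tame family of subsets of $\Theta$, where $\varepsilon$ is an auxiliary real variable. For $u\ge0$ put
$$v_D(u)=|\{\theta'\in D:Q(\theta',y)\le u\}|,\qquad m=\sup_{u\ge0}e^{-u/2}v_\Theta(u),\qquad g_D(u)=\frac{e^{-u/2}v_D(u)}m.$$
By (F3), these are definable functions of all their arguments. Fubini's theorem and the monotonicity of $v_\Theta$ give
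$$\Pi_y(D)=\frac{\int_0^\infty g_D\,du}{\int_0^\infty g_\Theta\,du},\qquad 0\le g_D\le g_\Theta\le1,\qquad\int_0^\infty g_\Theta\,du\ge2. \tag{4}$$

*Step 2: a definable bound on the tails.* Let $K=\sup_ue^{u/4}g_\Theta(u)$, which is definable. We show that $K$ is bounded in $\mathbb P$-probability. Put
$$c=\int e^{-Q/2}d\theta',\qquad\kappa=\int e^{Q/4}\,d\Pi_y.$$
Then $\mathbb E\kappa=\mathrm Ee^{|z|^2/4}=2^{d/2}$, and
$$e^{-u/4}v_\Theta(u)\le\int e^{-Q/4}d\theta'=c\kappa.$$
By Markov's inequality, $\Pi_y\{Q\le4\log(2\kappa)\}\ge1/2$. Therefore
$$c/2\le v_\Theta(4\log(2\kappa))\le4\kappa^2m.$$
Together these give $K\le c\kappa/m\le8\kappa^3$, which proves the claim.

*Step 3: regular convergence.* Substitute $y=Y(\lambda(n),\theta,z)$. By Lemma 1, $K$ and $g_D(u)$ converge regularly, with $s=(z,\varepsilon,u)$. By Step 2 the limit of $K$ is finite almost everywhere. By Lemma 1(1), it is finite for almost every $z$ at each $\theta$ outside a thin set.

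Since $g_D(u)\le Ke^{-u/4}$, dominated convergence in (4) shows that $\Pi_y(D)$ converges regularly. Suppose its limit vanishes for almost every $(\theta,z,\varepsilon)$. Then the definable limit of $g_D(u)$ vanishes almost everywhere. By Lemma 1(1), the limit of $\Pi_y(D)$ then vanishes for almost every $(z,\varepsilon)$ at each $\theta$ outside a thin set.

*Step 4: removing the prior.* Under $\mathbb P$, draw $\theta^*$ from $\Pi_y$, independently of $(\theta,V)$ given $y$. The pairs $(\theta,y)$ and $(\theta^*,y)$ have the same law. Hence
$$\mathbb P(|\theta^*-\theta|>2\varepsilon)\le2\,\mathbb P(|\tilde\theta_n-\theta|>\varepsilon), \tag{5}$$
and the right side tends to zero for each $\varepsilon>0$.

Apply Step 3 to $D=\{\theta':|\theta'-\theta|>|\varepsilon|\}$. If $\theta_n$ converges to a point $\theta$ outside a thin set, then for almost every $z$ the measure $\Pi_y$ converges weakly to the point mass at $\theta$. As $\pi$ is continuous and positive, $\|\Pi^\pi_y-\Pi_y\|_{TV}\to0$. We may therefore take $\pi\equiv1$.

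*Step 5: identifying the limit.* Apply Step 3 to the two sets in the definition of $U$, and Lemma 1(2) to $A$. The pair $(U,A)$ converges regularly to some $(U_\infty,A_\infty)$, with $s=(z,V)$ and a thin set $\mathcal E$.

Let $f$ be continuous with $\int_0^1f=0$, let $h$ be bounded and continuous, and let $\chi$ be smooth. Since $U$ is uniform given $y$,
$$\mathbb E[\chi(\tilde\theta_n)f(U)h(A)]=0.$$
By A2, it follows that $\mathbb E[\chi(\theta)f(U)h(A)]\to0$. Lemma 1(3) gives $\mathrm E_\theta[f(U_\infty)h(A_\infty)]=0$ for every $\theta\notin\mathcal E$. The set $\mathcal E$ does not depend on $f$ or $h$, so $U_\infty$ is uniform and independent of $A_\infty$. ∎

**Remark (integer sizes and estimated variance).** Suppose the rule is applied unchanged to the group means, but the groups are run with sizes $\lceil N_i\rceil$. Suppose also that $\lceil N_i\rceil/N_i\to1$ in $P_{\theta_n}$-probability, with $0/0=1$. This holds if each planned size is an integer or tends to infinity. Coupling group by group shows that the law of $y$ changes by $o(1)$ in total variation.

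Using the actual sizes and a consistent estimate of $\sigma$ in the analysis multiplies $Q$ by $1+o_P(1)$, uniformly on $\Theta$. By (4) we have $\Pi_y(Q>a)\le2Ke^{-a/4}$, so the posterior changes by $o_P(1)$ in total variation. Theorem 1 is therefore unaffected. So is the $\chi^2$ limit in Theorem 3 below, because $\min Q\le Q(\theta_n,y)=|z|^2$.

We next bound the coverage error in finite samples. This needs a lemma saying that small definable displacements almost preserve volume.

**Lemma 2.** *For each definable family of maps $\Delta:\Theta\to\mathbb R^p$ there is a constant $C$ with the following property. If $\sup|\Delta|\le h$ and $\theta+\Delta(\theta)\in\Theta$ for all $\theta$, then for all Borel functions with $|b|,|\chi|\le1$,*
$$\left|\int b(\theta)\,[\chi(\theta)-\chi(\theta+\Delta(\theta))]\,d\theta\right|\le Ch\,(1+\operatorname{Var}b).$$

**Proof.** We may assume $0<h\le1$. By (1), $\int\|D\Delta\|\,d\theta\le Ch$. Let $O$ be the open set of interior points near which $\Delta$ is $C^1$ with $\|D\Delta\|<1/2$. By (F1) and Markov's inequality, $|\Theta\setminus O|\le Ch$.

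The $2h$-neighbourhood of $\partial O$ has volume at most $Ch$. This is standard [20], and we recall the argument. Take a grid of mesh $h$ with no vertex in $\partial O$. If a closed cube meets $\partial O$, choose a face of least dimension $j\ge1$ that meets it. The relative interior of this face contains a whole connected component of the intersection of $\partial O$ with the $j$-plane of the face. Only $O(h^{j-p})$ such planes meet $\Theta$, and each carries boundedly many components by (F2). Hence $O(h^{1-p})$ cubes meet $\partial O$.

Let $O'$ be the set of points of $O$ at distance more than $2h$ from $\partial O$. Then $|\Theta\setminus O'|\le Ch$.

For $0\le t\le1$, the map $S_t=\mathrm{id}+t\Delta$ is injective on $O'$. Indeed, two points with the same image are within $2h$ of each other, and $\Delta$ is $\frac12$-Lipschitz on the segment joining them. The Jacobian of $S_t$ is at least $2^{-p}$ and differs from $1$ by at most $C\|D\Delta\|$. Thus $|S_1(O')|\ge1-Ch$, and
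$$\int_{O'}(b\chi)\circ S_1\,d\theta=\int_\Theta b\chi\,d\theta+O(h).$$
For smooth $b$,
$$\int_{O'}|b\circ S_1-b|\,d\theta\le h\int_0^1\!\!\int_{O'}|\nabla b|\circ S_t\,d\theta\,dt\le Ch\operatorname{Var}b.$$
The resulting inequality extends to all $b$ of finite variation, by smooth approximation in $L^1$ with converging variations. The two displays prove the lemma. ∎

**Theorem 2.** *Assume A1. Let $\pi$ be Lipschitz and positive, let $T$ be tame, and let $G$ be a tame event determined by $(\lambda,y)$. There is a constant $C$, not depending on $\lambda$ or $\delta$, with the following property. If $0<\delta\le1/2$ and some estimator satisfies $\mathbb P(|\tilde\theta-\theta|>\delta)\le\delta$, then*
$$\int_\Theta\int_0^1\big|P_\theta(U\le\alpha,\,G)-\alpha P_\theta(G)\big|\,d\alpha\,d\theta\le C\,\delta\log^2(1/\delta). \tag{6}$$

If some estimator has sub-Gaussian errors of order $n^{-1/2}$, the bound is $O(n^{-1/2}\log^{5/2}n)$, however small the pilot is.

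**Proof.** *Step 1: removing the prior.* Replacing $U$ by another variable $U'$ changes the left side of (6) by at most $\mathbb E|U-U'|$. With $\theta^*$ as in (5), we have $\mathbb P(|\theta^*-\theta|>2\delta)\le2\delta$. Hence
$$\mathbb E\|\Pi_y^\pi-\Pi_y\|_{TV}\le C\,\mathbb E|\theta^*-\theta|\le C\delta,$$
and we may take $\pi\equiv1$.

*Step 2: a definable posterior draw.* As in slice sampling [14], let $u$ be $Q(\theta^*,y)$ plus an independent $\chi^2_2$ variable. Unconditionally, $u\sim\chi^2_{d+2}$. Given $y$, it has density $q=g_\Theta/J$, where $J=\int_0^\infty g_\Theta\,du$. Given $(y,u)$, the point $\theta^*$ is uniform on $\{Q(\cdot,y)\le u\}$.

Generate the coordinates of this uniform point successively by their conditional quantile functions. This represents $\theta^*$ as $\Psi(y,u,w)$, where $w$ is independent and uniform on $(0,1)^p$. The conditional distribution functions are ratios of volumes of sections of tame sets, so $\Psi$ is definable by (F3). Where a denominator vanishes, which has probability zero, let $\Psi$ be a fixed point of $\Theta$. Put
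$$\Delta=(\Psi-\theta)\,\mathbf 1\{|\Psi-\theta|\le2\delta\}.$$

*Step 3: truncation.* Choose $1\le\ell\le C\log(1/\delta)$ with $P(\chi^2_{d+2}>\ell)\le\delta$. Let $g_<$ and $g_=$ be the functions $g_D$ for the two sets defining $U$. Put
$$I=\max\Big(1,\int_0^\ell g_\Theta\,du\Big),\qquad\bar q(u)=\frac{g_\Theta(u)\mathbf 1\{u\le\ell\}}I,\qquad\bar U=\frac1I\int_0^\ell(g_<+Vg_=)\,du.$$
Let $\tau=\mathbb P(u>\ell\mid y)$. By (4), $(1-\tau)J\le I\le J$. Therefore
$$|U-\bar U|\le\int_0^\infty|q-\bar q|\,du\le2\tau,\qquad\mathbb E\tau\le\delta. \tag{7}$$

Now fix $(z,V)$ and regard all these quantities as functions of $\theta$, with $y=Y(\lambda,\theta,z)$. By (1), each $g_D(u)$ and the indicator $\mathbf 1_G$ have variation at most $C$. The map $(a,b)\mapsto a/\max(1,b)$ is Lipschitz on $\{0\le a\le b\}$ and on $[0,1]\times[0,\infty)$. Hence $\bar q(u)$ and $\bar U$ have variation at most $C\ell$. By the coarea formula,
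$$\int_0^1\operatorname{Var}(\mathbf 1\{\bar U\le\alpha\})\,d\alpha\le C\ell. \tag{8}$$

*Step 4: comparing the parameter with the draw.* Let $f_\alpha=(\mathbf 1\{U\le\alpha\}-\alpha)\mathbf 1_G$, and define $\bar f_\alpha$ in the same way from $\bar U$. Let $\chi_\alpha(\theta)$ be the sign of $\mathrm E_\theta f_\alpha$. Since $\mathbb E(f_\alpha\mid y,\theta^*)=0$,
$$\int|\mathrm E_\theta f_\alpha|\,d\theta=\mathbb E\big[f_\alpha\{\chi_\alpha(\theta)-\chi_\alpha(\theta^*)\}\big]=\mathrm E_{z,V,w}\int_0^\infty\!\!\int_\Theta f_\alpha\,q(u)\{\chi_\alpha(\theta)-\chi_\alpha(\Psi)\}\,d\theta\,du.$$
Replace, in this order, $\Psi$ by $\theta+\Delta$, then $f_\alpha$ by $\bar f_\alpha$, then $q$ by $\bar q$. By Step 1 and (7), the total error after integration over $\alpha$ is at most $C\delta$.

The maps $\theta\mapsto\Delta$ form a definable family indexed by $(\lambda,z,u,w,\delta)$. Apply Lemma 2 with $h=2\delta$ and $b=\bar f_\alpha\bar q(u)$. It bounds the inner integral by
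$$C\delta\,\big(\ell+\operatorname{Var}(\mathbf 1\{\bar U\le\alpha\})\big).$$
Integrating over $u\in[0,\ell]$ and $\alpha\in[0,1]$, and using (8), gives $C\delta\ell^2$. ∎

We turn to maximum likelihood. Let $\mathcal X$ be compact, and let $\eta$ and its first two derivatives in $\theta$ be continuous on $\mathcal X\times\Theta$. Let $\hat\theta$ be the lexicographically first minimizer of $Q$, and let
$$\Lambda(\theta)=Q(\theta,y)-Q(\hat\theta,y)$$
be the likelihood ratio statistic.

Let $F(\theta)$ be the $d\times p$ matrix with rows $\sqrt{N_i}\,\nabla\eta(x_i,\theta)^T/\sigma$. The realized information is $M(\theta)=F^TF$. Let $\mu$ be the minimum over $\Theta$ of its smallest eigenvalue, and let $N=\sum_iN_i$.

When $\mu>0$, write $F=WR$, where $W$ has orthonormal columns and $R$ is upper triangular with positive diagonal. The randomly normed score is $\zeta(\theta)=W^Tr$. When $\mu=0$, set $\zeta=0$ and $R=0$. Under A1 all these quantities are tame.

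**Theorem 3.** *Assume A1 and the smoothness just stated. Suppose that, for almost every $\theta$, we have $\hat\theta\to\theta$ and $\mu\to\infty$ in $P_\theta$-probability. Suppose also that one of the following holds:*

- *(a) $\eta$ is affine in $\theta$;*
- *(b) $N/\mu$ is bounded in $P_\theta$-probability for almost every $\theta$;*
- *(c) $\mathcal X$ is an interval, $\eta$ is analytic near $\mathcal X\times\Theta$, and for each $k\le p$ the Wronskian in $x$ of the first $k$ components of $\nabla\eta$ has no zero on $\mathcal X\times\Theta$.*

*Let $A$ be a bounded tame statistic. There is a thin set $\mathcal E$ such that, under $P_{\theta_n}$ with $\theta_n\to\theta\notin\mathcal E$,*
$$(\zeta(\theta_n),A)\xrightarrow{\ \mathcal D\ }(Z,A_\infty),\qquad\Lambda(\theta_n)=|\zeta(\theta_n)|^2+o_P(1)\xrightarrow{\ \mathcal D\ }\chi^2_p,$$
*where $Z\sim\mathcal N(0,I_p)$ is independent of $A_\infty$. In cases (a) and (b), also $R(\hat\theta)(\hat\theta-\theta_n)=\zeta(\theta_n)+o_P(1)$.*

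**Proof.** *Step 1: the tangent frame turns slowly.* We work on $\{\mu>0\}$. Let $\omega_k(F)$ be the exterior product of the first $k$ columns of $F$, that is, the vector of their $k\times k$ minors. We claim that there is a variable $L=L(y)$, bounded in $\mathbb P$-probability, such that
$$|\omega_k(\bar F)-\omega_k(F(\theta))|\le L\,|\theta'-\theta|\,|\omega_k(F(\theta))|. \tag{9}$$
Here $k\le p$, the points $\theta,\theta'\in\Theta$ are arbitrary, and $\bar F$ is the average of $F$ under any probability measure on the segment $[\theta,\theta']$.

In case (a), take $L=0$. In case (b), we have
$$\|F\|\le C\sqrt N,\qquad\|\bar F-F(\theta)\|\le C\sqrt N\,|\theta'-\theta|,\qquad|\omega_k(F)|\ge\mu^{k/2}.$$
So $L=C(1+N/\mu)^{p/2}$ suffices.

In case (c), each minor is a product of the factors $\sqrt{N_i}/\sigma$, a Vandermonde determinant in the doses, and a determinant of divided differences in $x$. Only the last factor involves $\theta$. It never vanishes, even at coinciding doses, because non-vanishing successive Wronskians define an extended complete Chebyshev system [9, Chapter XI, Theorem 1.1]. By compactness it is bounded away from zero. Its entries are linear in $\nabla\eta$ and uniformly Lipschitz in $\theta$, so (9) holds with a constant $L$.

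Write $\omega_k^0=\omega_k/|\omega_k|$, with $\omega^0_0=1$. The $k$th column of $W$ satisfies $W_k^Ta=\langle\omega_k^0,\omega_{k-1}^0\wedge a\rangle$ for all $a\in\mathbb R^d$. Hence, when $L|\theta'-\theta|<1$, the matrix $\bar F$ has full rank and its frame is within $CL|\theta'-\theta|$ of $W(\theta)$. In particular,
$$\|DW\|\le CL,\qquad\big|\nabla\log|\omega_p(F)|\big|\le L. \tag{10}$$

*Step 2: integration by parts.* Fix $y$. Let $b_j$ be the $j$th column of $R^{-1}$, regarded as a vector field on $\Theta$. Then $Fb_j=W_j$ and $|b_j|\le\mu^{-1/2}$.

Differentiate $Fb_j=W_j$ along $b_k$, multiply by $W_k^T$, and sum over $k$. Symmetry of second derivatives gives $(\partial_{b_k}F)b_j=(\partial_{b_j}F)b_k$. Since $|\omega_p(F)|^2=\det M$, we obtain
$$\operatorname{div}b_j=\sum_kW_k^T\partial_{b_k}W_j-\partial_{b_j}\log|\omega_p(F)|=O(L\mu^{-1/2}),$$
where the last bound uses (10). With $e_j$ the $j$th unit vector, we also have
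$$\partial_{b_j}(-Q/2)=\zeta_j,\qquad\partial_{b_j}\zeta=-e_j+O(L\mu^{-1/2}|r|).$$

Let $f(\zeta)=e^{\mathrm it^T\zeta}$, and let $\chi$ be smooth and supported in the interior of $\Theta$. The integral of $\operatorname{div}(\chi f(\zeta)e^{-Q/2}b_j)$ over $\Theta$ is zero. Thus
$$\big|\mathbb E[\chi(\theta)(\zeta_j-\mathrm it_j)f(\zeta)\mid y]\big|\le C(1+L)\mu^{-1/2}\,\mathbb E(1+|z|\mid y).$$
Now $(1+L)\mu^{-1/2}\to0$ in probability, and $|\zeta|\le|z|$. So for every bounded continuous $h$,
$$\mathbb E[\chi(\theta)(\zeta_j-\mathrm it_j)f(\zeta)h(A)]\to0.$$

By Lemma 1(2), $(\zeta,A)$ converges regularly to some $(Z,A_\infty)$. By Lemma 1(3), at each $\theta$ outside the corresponding thin set, the function $\varphi(t)=\mathrm E_\theta[e^{\mathrm it^TZ}h(A_\infty)]$ satisfies $\partial_j\varphi=-t_j\varphi$. Hence $\varphi(t)=e^{-|t|^2/2}\varphi(0)$. This proves normality and independence.

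*Step 3: the likelihood ratio and the MLE.* Work under $\mathbb P$. Let $\bar F$ be the uniform average of $F$ on $[\theta,\hat\theta]$, and put
$$a=\bar F(\hat\theta-\theta)=z-r(\hat\theta,y).$$
We have $|r(\hat\theta,y)|\le|z|$. With probability tending to one, $\hat\theta$ is interior, and then $W(\hat\theta)^Tr(\hat\theta,y)=0$.

By Step 1, the frames of $F(\hat\theta)$ and $\bar F$ are both $W+o_P(1)$, where $W=W(\theta)$. As $a$ lies in the range of $\bar F$, it follows that $a=WW^Tz+o_P(1)$. Consequently
$$\Lambda(\theta)=|z|^2-|z-a|^2=|\zeta|^2+o_P(1).$$

In case (a), $\bar F=F(\hat\theta)$. In case (b),
$$|(\bar F-F(\hat\theta))(\hat\theta-\theta)|\le C\sqrt{N/\mu}\;|\hat\theta-\theta|\;|F(\hat\theta)(\hat\theta-\theta)|.$$
In both cases $F(\hat\theta)(\hat\theta-\theta)=a+o_P(1)$. Multiplying by $W(\hat\theta)^T$ gives $R(\hat\theta)(\hat\theta-\theta)=\zeta+o_P(1)$.

The two remainders are definable functions of $(n,\theta,z)$ that tend to zero in $\mathbb P$-probability. By Lemma 1(1) and (2), they converge regularly to zero. They therefore vanish in the limit under $P_{\theta_n}$ whenever $\theta_n$ converges to a point outside a thin set. ∎

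**Corollary 1.** *In case (b) of Theorem 3, suppose that $N=n$. Then, for $\theta_n\to\theta$ outside a thin set, $M(\hat\theta)/n$ converges in law under $P_{\theta_n}$ to an almost surely non-singular matrix $M_\infty$, and*
$$\sqrt n\,(\hat\theta-\theta_n)\xrightarrow{\ \mathcal D\ }M_\infty^{-1/2}Z,$$
*where $Z\sim\mathcal N(0,I_p)$ is independent of $M_\infty$.*

**Proof.** Take $A=M(\hat\theta)/n$. By Lemma 1, the limit of $N/\mu$ is almost surely finite at each $\theta$ outside a thin set, so $M_\infty$ is non-singular. By Theorem 3, the limit of $\sqrt n(\hat\theta-\theta_n)$ has conditional law $\mathcal N(0,M_\infty^{-1})$ given $M_\infty$. ∎

This is the mixture found in [8] for one particular design. Here the convergence of the information is part of the conclusion, at the price of a thin exceptional set.

## 5 Examples: a dose-response model and the limits of the results

### 5.1 The Emax model

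Let $\theta=(\beta_0,\beta_1,\beta_2)$ and
$$\eta(x,\theta)=\beta_0+\beta_1\frac{x}{x+\beta_2}.$$
The doses lie in a compact interval of $[0,\infty)$, and $\beta_1\ne0$ and $\beta_2>0$ throughout $\Theta$. Let $\gamma$ be the smallest eigenvalue of $\sum_iN_i(1,x_i,x_i^2)^T(1,x_i,x_i^2)$.

**Corollary 2.** *Consider any tame design with $\gamma\to\infty$ in $P_\theta$-probability for almost every $\theta$. Then the conclusion of Theorem 1 holds, and $\Lambda$ is asymptotically $\chi^2_3$ outside a thin set.*

**Proof.** The Wronskians in (c) are
$$1,\qquad\frac{\beta_2}{(x+\beta_2)^2},\qquad\frac{2\beta_1\beta_2^2}{(x+\beta_2)^6},$$
and none of them vanishes. The components of $(x+\beta_2)^2\nabla\eta$ form a basis of the quadratic polynomials. By compactness, $\mu\ge c\gamma$ for some $c>0$.

For $\theta'\ne\theta$, the function $(x+\beta_2)(x+\beta_2')[\eta(x,\theta')-\eta(x,\theta)]$ is a non-zero polynomial of degree at most two. By compactness again, $|r(\theta',y)-r(\theta,y)|^2\ge c_\varepsilon\gamma$ whenever $|\theta'-\theta|\ge\varepsilon$, with $c_\varepsilon>0$. Since $|r(\hat\theta,y)-r(\theta,y)|\le2|z|$, the MLE is consistent. Theorems 1 and 3 now apply. ∎

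The corollary covers the D-optimal design with a fixed pilot studied in [8]. It also covers a pilot of $\log n$ observations at each of three distinct doses followed by arbitrary tame stages, even if the limiting design is singular.

### 5.2 Maximum likelihood inference can fail everywhere

Let $\eta(x,\theta)=(x-\theta)^2$, with $\Theta=[0,1]$, $\mathcal X=[-1,2]$ and $\sigma=1$. Take $n$ observations at $x_1=-1$. Then take $n^3$ observations at the dose $x_2\in\mathcal X$ that minimizes $|(1+x)^2-y_1+n^{-1/2}|$. This dose is a lower confidence limit for $\theta$.

**Proposition 1.** *This design satisfies A1, the MLE is consistent, and $\mu\ge4n$. Nevertheless, for every $\theta\in(0,1)$ and almost every $z$,*
$$\Lambda(\theta)\to z_2^2+4(z_1-1)_+.$$
*Moreover, the Wald statistic $M(\hat\theta)(\hat\theta-\theta)^2$ tends to infinity almost surely on $\{z_1>1\}$.*

**Proof.** The rule is semialgebraic. The first group alone gives $\mu\ge4n$ and $|\hat\theta-\theta|\le|z|/\sqrt n$. Fix $z$ with $z_1\ne1$. Then
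$$x_2-\theta\sim\frac{z_1-1}{2(1+\theta)\sqrt n},\qquad y_2=(x_2-\theta)^2+z_2n^{-3/2}.$$
Any $\theta'$ with $Q(\theta',y)\le|z|^2$ therefore lies within $O(n^{-1})$ of $\theta$ or of its mirror image $2x_2-\theta$. Near these two points, $r_1$ tends to $z_1$ and to $2-z_1$ respectively. Each of the two neighbourhoods contains one of the zeros $x_2\pm\sqrt{y_2}$ of $r_2$. Hence
$$\min Q\to\min\{z_1^2,(2-z_1)^2\},$$
which gives the limit of $\Lambda$.

If $z_1>1$, the MLE is eventually near the mirror image. Its error is then of exact order $n^{-1/2}$, while $M(\hat\theta)$ is of exact order $n^2$. ∎

Thus likelihood regions with the $\chi^2_1$ cut-off asymptotically undercover at every interior $\theta$. No Wald interval of fixed level has limiting coverage above $\Phi(1)\approx0.84$. By Theorem 1, the same likelihood regions are asymptotically exact at all but finitely many $\theta$ once their cut-off is set by posterior mass.

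### 5.3 Sharpness

Let $\eta(x,\theta)=\theta$, with $\Theta=[-1,1]$, $\sigma=1$, $\pi\equiv1$ and $T=\theta$. Take $N_1=n$. The posterior is a truncated normal law, and $U=\Phi(-\zeta)+o(1)$ away from the boundary of $\Theta$.

*The exceptional set is needed, and (6) is sharp up to logarithms.* Take $N_2=3n$ if $y_1>0$, and $N_2=0$ otherwise. At $\theta=t/\sqrt n$, the law of $\zeta$ does not depend on $n$. Its mean is $-\phi(t)/2$, where $\phi$ is the standard normal density. So $U$ is not asymptotically uniform at $\theta=0$. By Fatou's lemma over $|t|\le1$, the left side of (6), with $G$ the sure event, is at least $cn^{-1/2}$ for some $c>0$ and all large $n$. Here $\delta=O(\sqrt{\log n/n})$ is attainable.

*Tameness cannot be replaced by smoothness.* Choose $N_2$ so that
$$N_1+N_2=n/\rho^2,\qquad\rho=\frac{2+\sin(\sqrt n\,y_1)}3.$$
Then $\zeta=\rho z_1+\sqrt{1-\rho^2}\,z_2$. Gaussian integration by parts gives
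$$\mathrm E_\theta\zeta=\tfrac13e^{-1/2}\cos(\sqrt n\,\theta),$$
which does not tend to zero for any $\theta$. Since $|\zeta|\le|z|$, the variable $\zeta$ is not asymptotically standard normal. The conclusion of Theorem 1 therefore fails at every interior point, although the rule is analytic and has only two stages.

## 6 Conclusions

For subanalytic designs with boundedly many groups and normal errors, consistency alone makes credible sets asymptotically valid outside a lower-dimensional set. Their integrated coverage error is controlled by the final precision of the experiment. The normal and $\chi^2$ approximations are less robust. They hold generically under the conditions of Theorem 3, which include the Emax model, but two stages suffice to destroy them everywhere in a quadratic model.

Two limitations remain. The exceptional set may contain a null hypothesis of interest, such as a tie on which the rule acts, and tests of that hypothesis must still account for the design. Also, the constants depend on the formulas of the rule, and nothing is claimed when the number of groups grows with the sample size.
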